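# Tile Sets Whose Markov Chains Alternate Infinitely Often Between Rapid and Slow Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenberg and Randall proved that the chain that attaches and detaches tiles in the non-saturated Ising model mixes rapidly at high temperature and slowly at low temperature. We show that general tile sets need not have any threshold temperature. Our tiles have four separately marked sides and do not rotate, and their bond strengths are fixed integers between nearest neighbors. Let $S$ be a set of nonnegative integers for which membership of $k$ is decidable in time $2^{O(k)}$, and let $0<\delta<1/2$. We construct one finite tile set with the following behavior on the $n\times n$ torus, at every inverse temperature $\beta>0$ at distance at least $\delta$ from the integers. If $\lfloor\beta\rfloor\in S$, the mixing time is at least exponential in $n$. Otherwise it is $O(n^4)$. The constants depend on $\beta$. In the first case the model has several Gibbs measures on $\mathbb Z^2$, and in the second it has exactly one. A nearest-neighbor model can therefore order and disorder infinitely often as it is cooled.

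## 1 Introduction

In tile-based self-assembly, square tiles attach to a lattice and detach from it at rates set by the temperature and by the markings on their sides. The time needed to reach equilibrium is the mixing time of a local Markov chain. Greenberg and Randall [11] analyzed this chain for the *non-saturated Ising model*, which has two tile types as well as empty sites. They proved polynomial mixing at high temperature and exponentially slow mixing at low temperature, and described this as typical of local chains. For the ordinary planar Ising model, a single critical temperature separates the two regimes (see [15]).

We ask how much of this picture holds for other tile sets. The high-temperature half always does, by standard arguments. Beyond that, the answer can be prescribed almost at will.

Call an inverse temperature $\beta$ **fast** for a tile system if the chain on the $n\times n$ torus has spectral gap $\Omega(n^{-2})$ and mixing time $O(n^4)$, and the Gibbs measure on $\mathbb Z^2$ is unique. Call it **slow** if the mixing time is $e^{\Omega(n)}$ and the Gibbs measure is not unique. All constants may depend on the tile system and on $\beta$. A tile system, defined in Section 2, has finitely many non-rotating tile types and integer bond strengths that do not depend on $\beta$ or $n$.

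**Theorem 1.** *Let $S\subseteq\{0,1,2,\dots\}$ be such that membership of $k$ is decidable in time $2^{O(k)}$, and let $0<\delta<1/2$. There is a tile system such that, for every integer $k\ge0$, each $\beta\in[k+\delta,k+1-\delta]$ is slow if $k\in S$ and fast if $k\notin S$.*

For example, $S$ may be the odd numbers or the primes. Some restriction on $S$ is unavoidable, since there are only countably many tile systems. For one periodic pattern we can also make the uncovered windows shrink.

**Theorem 2.** *There are a tile system and a set $I\subset\mathbb R$, periodic with period $\ln4$ and filling half of each period, with the following property. Apart from a set of finite Lebesgue measure, every $\beta>0$ is slow if $\beta\in I$ and fast if $\beta\notin I$.*

The idea is to let the tiles measure the temperature. One phase of the model contains rare rods whose lengths are geometrically distributed with mean about $e^\beta$. Each rod is the input to a Turing machine, and the resulting assembly can close up without errors only if the machine accepts. The acceptance probability thus appears in the free energy. It decides a competition between a symmetric pair of such phases and a third, featureless phase.

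Several kinds of non-monotone behavior were known before. Finitely many re-entrant transitions occur in decorated Ising models [9], in hard-core models on specially built graphs [4], and in a noisy cellular automaton [16]. Kucherenko, Quas and Wolf [13] prescribe infinitely many transition temperatures, using one-dimensional potentials of infinite range. For aperiodic tiles, there are results [19] and simulations [5] on ordering at ever larger scales as the temperature falls.

Two lines of work are closest to ours. The first embeds computation in finite-range models whose equilibrium states fail to converge as $\beta\to\infty$ [1, 6, 7]. It does not establish alternation between uniqueness and coexistence, or bound mixing times. The second is the work of Bausch, Cubitt and Watson [2], whose quantum Hamiltonian reads one of its own parameters and runs a machine on it, at zero temperature. To our knowledge, no finite-range, translation-invariant model on $\mathbb Z^2$ with finitely many states was known to alternate infinitely often in the temperature, either between rapid and slow mixing or between uniqueness and coexistence.

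The proof uses several known ideas: Wang's simulation of machines by tiles [22], competition between free energies as in Pirogov–Sinai theory [21], and the fat faults of [11]. Others are credited where they appear.

Section 2 constructs the tiles and Section 3 collects tools for Markov chains. Section 4 estimates the free energy of the computations. Sections 5 and 6 prove rapid and slow mixing, and Section 7 deduces Theorems 1 and 2.

## 2 Self-assembly and a programmable tile set

### 2.1 Tile systems

We place tiles on the vertices, or *sites*, of $\mathbb Z^2$ or of the $n\times n$ torus. For a set $R$ of sites, $\partial R$ denotes the set of edges with exactly one endpoint in $R$.

A *tile system* consists of a finite set $\Sigma$ of tile types, a symbol $\mathbf 0$ for an empty site, and nonnegative integer bond strengths $J^h(s,t)$ and $J^v(s,t)$. The first applies when $s$ is immediately west of $t$, and the second when $s$ is immediately south of $t$. Both vanish if $s$ or $t$ is $\mathbf 0$. The Gibbs distribution is
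$$\pi(\sigma)\propto\exp\bigl(\beta\cdot\text{total bond strength of }\sigma\bigr).$$

This is the model of marked tiles in [11, Section 2.1]. Any such strengths can be realized as numbers of complementary base pairs. Reserve $J^h(s,t)$ positions for each pair $(s,t)$. In these positions put adenine on the east side of $s$, thymine on the west side of $t$, and cytosine on all other east and west sides. Treat $J^v$ in the same way.

### 2.2 Labels that compute

Fix a deterministic Turing machine with one two-way tape and an integer $d\ge1$. Assume that on each input $1^T$ with $T\ge2$, the machine either runs forever or halts within $T^d$ steps with a blank tape. Let $\mathcal L$ be the set of $T\ge2$ on which it halts. Every set of integers $T\ge2$ decidable in time polynomial in $T$ arises in this way.

Let $\Gamma$ consist of the tape symbols, including the blank $\square$, and the pairs (state, symbol). One step of the machine is given by a local rule $f:\Gamma^3\to\Gamma$ with $f(\square,\square,\square)=\square$. The head disappears in the halting step. We use the following set $Q$ of *labels*, each with four markings, and put $q=|Q|=|\Gamma|^3+3$.

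| label | west | south | east | north |
|---|---|---|---|---|
| rule $[u,v,w]$, for $u,v,w\in\Gamma$ | $(u,v)$ | $w$ | $(v,w)$ | $f(u,v,w)$ |
| start | $(\square,\square)$ | $\square$ | $*$ | (initial state, $1$) |
| middle | $*$ | $\square$ | $*$ | $1$ |
| end | $*$ | $\square$ | $(\square,\square)$ | $1$ |

The label $[\square,\square,\square]$ is *blank*. The start and end labels are *special*. A label that is not special is determined by its west and south markings. An edge is a *mismatch* if the two markings that face each other across it differ.

Define the integers
$$b=2d+3,\qquad a=6b+5,\qquad K=3a,\qquad W=K+20a+1,$$
and write
$$\varepsilon=e^{-\beta},\quad \theta=\varepsilon^{2a-1},\quad \Delta=\varepsilon^{2a},\quad \kappa=\Delta/4,\quad \omega=\varepsilon^W,\quad \rho=150\,\omega\varepsilon^{-K}.$$
We will work in the range
$$\beta\ge\beta_0:=\ln\max\{256q,\ 8\cdot4^d(2d)!\}.\tag{1}$$
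In this range $\omega\le\rho\le\Delta^{10}$ and $\Delta\le2^{-100}$.

The labels have *activities*
$$z(\text{blank})=1,\quad z(\text{middle})=\frac1{1+\varepsilon},\quad z(\text{start})=\frac{\varepsilon^a}{1+\varepsilon},\quad z(\text{end})=\frac{2\varepsilon^a}{1+\varepsilon}.$$
Every rule label other than the blank has activity $x:=1/(1+\varepsilon^b)$.

### 2.3 Three competing phases

Each tile has a *kind*. A kind is either the neutral symbol $\mathbf C$, with activity $z(\mathbf C)=1+\theta$, or a label together with a *color* $\mathbf A$ or $\mathbf B$, with the activity of its label. The *penalty* of an edge between two tiles is

- $0$ if both are $\mathbf C$;
- $W$ if exactly one is $\mathbf C$;
- $K\cdot\mathbf 1[\text{mismatch}]+W\cdot\mathbf 1[\text{the colors differ}]$ if both are colored.

We now realize the activities by bond strengths that do not depend on $\beta$. For each kind $k$, the polynomial $(1+\varepsilon)(1+\varepsilon^b)z(k)$ is a sum of at most eight monomials $\varepsilon^e$, with repetition allowed. For each monomial, create one tile type $s$ of kind $k$ and record its exponent as $e(s)$. Let $J_0=W+K+\max_se(s)+1$. For tile types $s$ and $t$, set
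$$J^h(s,t)=J_0-\text{penalty}-e(s),\qquad J^v(s,t)=J_0-\text{penalty}.$$
These are positive integers, and they define our tile system.

Sum the Gibbs weight over the tile types of each kind. Then divide by $\varepsilon^{-J_0}$ for each edge and by $(1+\varepsilon)(1+\varepsilon^b)$ for each site. The result is a nearest-neighbor model on the kinds and $\mathbf 0$, which we call the *reduced model*. Its weight is the product of the following factors:

- a site of kind $k$ contributes $z(k)$, and an empty site contributes a constant at most $1$;
- an edge between two tiles contributes $\varepsilon^{\text{penalty}}$;
- an edge with an empty endpoint contributes a positive factor that is at most $\varepsilon^K\omega$ and does not depend on colors.

For the last item, note that a tile with an empty east neighbor does not pay $\varepsilon^{e(s)}$. We charge the correction, at most $\varepsilon^{-\max e(s)}$, to that edge, whose factor would otherwise be $\varepsilon^{J_0}$.

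Given the reduced configuration, the tile types are independent. The law of the type at a site depends only on the reduced states there and at its east neighbor.

The quantity that governs the model is the acceptance probability
$$D(\beta)=\Pr[T\in\mathcal L],\qquad\text{where }\Pr[T=t]=\varepsilon(1+\varepsilon)^{-t}\text{ for }t\ge1.\tag{2}$$

## 3 Background on sampling

### 3.1 The local Markov chain

The chain $\mathcal M$ is the one from [11]. It chooses a site and a symbol in $\Sigma\cup\{\mathbf 0\}$ uniformly. If the old or the new symbol is $\mathbf 0$, it moves from $\sigma$ to the resulting configuration $\sigma'$ with probability $\min\{1,\pi(\sigma')/\pi(\sigma)\}$. In all other cases it stays at $\sigma$. The mixing time $\tau$ is the number of steps needed to come within total variation distance $1/4$ of $\pi$ from the worst starting state.

### 3.2 Tools for bounding the mixing time

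The following facts are standard [14, Chapters 7 and 12–14].

**Theorem 3.** *Let $P$ be an irreducible reversible chain on configurations, with stationary distribution $\pi$.*

*(a) If $0<\pi(X)\le1/2$, then $\tau\ge\pi(X)\big/\bigl(4\sum_{\sigma\in X,\,\sigma'\notin X}\pi(\sigma)P(\sigma,\sigma')\bigr)$.*

*(b) If all nontrivial eigenvalues have absolute value at most $1-g$, then $\tau\le\lceil g^{-1}\ln(4/\min\pi)\rceil$.*

*(c) Suppose any two configurations at Hamming distance one can be coupled so that their expected distance after one step is at most $1-g$. Then the spectral gap is at least $g$.*

For a finite set $\Lambda\subset\mathbb Z^2$, let $\pi_\Lambda^\xi$ be the Gibbs distribution with boundary condition $\xi$. Write $\|\cdot\|_U$ for the total variation distance between marginals on $U$. A model has *weak spatial mixing* if there are $C,c>0$ such that, for all finite $\Lambda$, all $U\subseteq\Lambda$ and all $\xi,\xi'$,
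$$\|\pi^\xi_\Lambda-\pi^{\xi'}_\Lambda\|_U\le C\sum_{v\in U}e^{-c\,\mathrm{dist}(v,\Lambda^c)}.\tag{3}$$

**Theorem 4** (Martinelli, Olivieri and Schonmann [17]; see also [20]). *Consider a translation-invariant nearest-neighbor model on $\mathbb Z^2$ with finitely many states and finite energies. If it has weak spatial mixing, then there are $C',c'>0$ such that*
$$\|\pi^\xi_\Lambda-\pi^{\xi'}_\Lambda\|_U\le C'|U|e^{-c'\mathrm{dist}(y,U)}$$
*whenever $\Lambda$ is a square, $U\subseteq\Lambda$, and $\xi,\xi'$ differ only at the site $y$.*

A routine block argument transfers this to $\mathcal M$.

**Lemma 1.** *If a tile system has weak spatial mixing at $\beta$, then $\beta$ is fast.*

*Proof.* Uniqueness of the Gibbs measure follows from (3). Consider the chain on the torus that resamples a uniformly chosen $\ell\times\ell$ square, and take two configurations that differ only at $y$.

Each of the $\ell^2$ squares containing $y$ removes the disagreement. For each of the $4\ell$ squares adjacent to $y$, apply Theorem 4 to the sites at distance more than $\ell^{1/3}$ from $y$. This gives a coupling that creates $O(\ell^{2/3})$ disagreements in expectation. Other squares create none. For a large fixed $\ell$, the expected distance is therefore at most $1-n^{-2}$. By Theorem 3(c), every function $h$ satisfies
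$$\operatorname{Var}_\pi h\le\sum_{\text{squares }B}\pi[\operatorname{Var}_Bh],$$
where $\operatorname{Var}_B$ is the variance conditional on the configuration outside $B$.

Attachments and detachments connect all configurations of a square, and there are finitely many boundary conditions. So each $\operatorname{Var}_Bh$ is at most a constant times the Dirichlet form of these moves, run at rate one at each site of $B$. Each site lies in $\ell^2$ squares, so $\mathcal M$ has spectral gap $\Omega(n^{-2})$.

The chain holds with probability at least $1/(|\Sigma|+1)$, which keeps its eigenvalues away from $-1$. Since $\ln(1/\min\pi)=O(n^2)$, Theorem 3(b) gives $\tau=O(n^4)$. $\square$

## 4 The free energy of the computations

In this section we consider labels without colors. A *pattern* is a labeling with finitely many non-blank sites, which form its *support*. Its weight is
$$w(p)=\varepsilon^{K\cdot\#\text{mismatches}}\prod_vz(p(v)).$$
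A *polymer* $\gamma$ is a pattern with nonempty connected support, and $|\gamma|$ is the size of that support. Every pattern splits into polymers, and its weight is the product of theirs. Let $Z(R)$ be the total weight of the patterns supported in $R$.

Call a site *irregular* if its label is special or if its west or south edge is a mismatch. We will use the following observation.

> (∗) A labeling of $\mathbb Z^2$ that is blank on some half-plane $\{v_1+v_2<c\}$ is determined by its irregular sites and their labels.

Indeed, suppose two such labelings share these data, and take a site of least coordinate sum at which they differ. That site is regular in both, and its west and south neighbors agree. Its two labels must then be equal, a contradiction. In particular, every polymer has an irregular site.

Call a polymer *perfect* if it has no mismatch and at most two special labels.

**Lemma 2.** *Up to translation, the perfect polymers form a family $(\gamma_T)_{T\in\mathcal L}$ with*
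$$|\gamma_T|\le4T^{2d},\qquad w(\gamma_T)=2\varepsilon^{2a}(1+\varepsilon)^{-T}x^{|\gamma_T|-T}.$$

*Proof.* For $T\ge2$, place a start label at the origin, followed on its east by $T-2$ middle labels and an end label. Leave the rest of this row and all lower rows blank. The north markings of the row spell the initial configuration of the machine on input $1^T$.

Above a row with north markings $(c_i)$, place the labels $[c_{i-2},c_{i-1},c_i]$. The new north markings spell the next configuration of the machine, shifted one step east. Repeating this defines a labeling $\gamma_T$ with no mismatch, supported in the first quadrant.

Its support is finite exactly when $T\in\mathcal L$. In that case there are at most $T^d$ non-blank rows above the first, each with at most $T+T^d+2\le3T^d$ non-blank labels. The support is connected, because each component must contain an irregular site and the two irregular sites are joined along the first row. The formula for the weight follows from the activities.

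Conversely, a perfect polymer has an irregular site, and hence a special label. With no mismatches, the marking $*$ occurs only in horizontal runs from a start label to an end label. So there is exactly one run, of some length $T\ge2$. By (∗), the polymer is a translate of $\gamma_T$. $\square$

At positive temperature the machine can make errors anywhere. The next lemma bounds all faulty computations at once.

**Lemma 3.** *The imperfect polymers, counted up to translation, have total weight at most $\varepsilon\Delta$.*

*Proof.* Let $\gamma$ be imperfect, with $m\ge1$ irregular sites. Each special label contributes at most $2\varepsilon^ax$, each other non-blank label at most $x$, and each mismatch $\varepsilon^{3a}$. The special labels and mismatches together number at least $m$. Moreover, there is a mismatch or there are at least three special labels. Hence
$$w(\gamma)\le2^m\varepsilon^{a\max\{m,3\}}x^{|\gamma|}.$$

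Every irregular site is in the support or adjacent to it. By walking around a spanning tree of the support, we can order these sites as $v_1,\dots,v_m$ so that
$$\sum_{i<m}\|v_{i+1}-v_i\|_1\le2|\gamma|+2(m-1).$$
Thus $x^{|\gamma|}\le\prod_{i<m}x^{\|v_{i+1}-v_i\|_1/2-1}$. Since $x\ge1/2$ and $1-\sqrt x\ge\varepsilon^b/4$,
$$\sum_{v\in\mathbb Z^2}x^{\|v\|_1/2-1}=\frac1x\left(\frac{1+\sqrt x}{1-\sqrt x}\right)^2\le128\,\varepsilon^{-2b}.$$

By (∗), the $m$ labels and the $m-1$ differences determine $\gamma$ up to translation. Using (1), the total weight is at most
$$\sum_{m\ge1}(256q\,\varepsilon^{-2b})^m\varepsilon^{a\max\{m,3\}}\le4\varepsilon^{3(a-2b-1)}=4\varepsilon^{2a+2}\le\varepsilon\Delta.\qquad\square$$

We can now compare a colored region with a region filled with $\mathbf C$.

**Lemma 4.** *(a) If $D(\beta)\le\frac12-\varepsilon$, then every finite $R\subset\mathbb Z^2$ satisfies*
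$$Z(R)\le(1+\theta)^{|R|}e^{-\Delta|R|}.$$

*(b) If $D(\beta)\ge\frac12+\varepsilon$ and $n$ is large enough, then every subset $R$ of the torus satisfies*
$$Z(R)\ge(1+\theta)^{|R|}e^{\Delta|R|-|\partial R|}.$$

*Proof.* Put $P_0=\sum_{T\in\mathcal L}w(\gamma_T)$ and $P_1=\sum_{T\in\mathcal L}|\gamma_T|w(\gamma_T)$. The geometric variable in (2) satisfies $\mathrm E\,T^{2d}\le(2d)!\,(2/\varepsilon)^{2d}$, so (1) gives $8\,\mathrm E\,T^{2d}\le\varepsilon^{-2d-1}$. By Lemma 2 and the inequality $x^j\ge1-j\varepsilon^b$,
$$2\theta D-\varepsilon\Delta\le P_0\le2\theta D,\qquad P_1\le\theta\varepsilon^{-2d-1}.$$
In particular $P_1\le1$ and $5P_1^2\le\varepsilon\Delta$.

(a) Each polymer has at most $|R|$ translates in $R$. By Lemma 3,
$$\ln Z(R)\le\sum_{\gamma\text{ in }R}\ln(1+w(\gamma))\le(P_0+\varepsilon\Delta)|R|\le(\theta-2\Delta+\varepsilon\Delta)|R|.$$
The claim follows because $\ln(1+\theta)\ge\theta-\theta^2\ge\theta-\varepsilon\Delta$.

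(b) Choose finitely many $\gamma_T$ with total weight at least $P_0-\varepsilon\Delta$, and take $n$ so large that each fits in a square of side $n-2$. Let $\mathcal G$ be the set of their translates contained in $R$.

Each chosen $\gamma_T$ has between $|R|-|\gamma_T||\partial R|$ and $|R|$ translates in $\mathcal G$. For the lower bound, a translate that has its start label in $R$ but is not contained in $R$ must cover the outer endpoint of an edge of $\partial R$.

Write $\gamma\sim\gamma'$ if the two supports intersect or are adjacent. For $0\le t\le1$, give each subfamily of $\mathcal G$ with no two distinct members related by $\sim$ the weight $\prod tw(\gamma)$. Let $\Xi_t$ be the total weight, so that $\Xi_0=1$ and $\Xi_1\le Z(R)$. In the associated distribution, $\gamma'$ is present with probability at most $w(\gamma')$. Therefore
$$\frac{d}{dt}\ln\Xi_t=\sum_{\gamma\in\mathcal G}w(\gamma)\Pr[\text{no }\gamma'\sim\gamma\text{ is present}]\ge\sum_{\gamma\in\mathcal G}w(\gamma)\bigl(1-5|\gamma|P_1\bigr).$$
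Integrating over $t$ gives
$$\ln Z(R)\ge(P_0-\varepsilon\Delta-5P_1^2)|R|-P_1|\partial R|\ge(\theta+2\Delta-3\varepsilon\Delta)|R|-|\partial R|.$$
Since $\ln(1+\theta)\le\theta$, this proves (b). $\square$

## 5 Rapid mixing when most inputs are rejected

**Theorem 5.** *If $\beta\ge\beta_0$ and $D(\beta)\le\frac12-e^{-\beta}$, then $\beta$ is fast for the tile system of Section 2.*

We assume these hypotheses throughout the section and work in the reduced model. We will show that, whatever the boundary condition, a typical configuration is a sea of $\mathbf C$ with rare islands away from the boundary.

Let $R\subset\mathbb Z^2$ be finite and connected, and surround it with $\mathbf C$. For each assignment of states other than $\mathbf C$ to $R$, multiply the factors of the sites of $R$ and of the edges meeting $R$. Let $\zeta(R)$ be the sum of these products, divided by $(1+\theta)^{|R|}$.

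**Lemma 5.** *For each site $v$, we have $\sum_{R\ni v}\zeta(R)e^{\kappa|R|}\le\Delta^2$.*

*Proof.* Regard an empty site as having the blank label and a third color. Then each edge inside $R$ has factor at most
$$\varepsilon^{K\mathbf 1[\text{mismatch}]}\,\omega^{\mathbf 1[\text{the colors differ}]},$$
and each edge of $\partial R$ has factor at most $\omega$.

Summing along a spanning tree, the colors contribute at most $3(1+2\omega)^{|R|}$. The labels contribute at most $\varepsilon^{-K|\partial R|}Z(R)$, where the first factor cancels any boundary mismatches counted in $Z(R)$. Lemma 4(a) now gives
$$\zeta(R)\le3(\omega\varepsilon^{-K})^{|\partial R|}e^{(2\omega-\Delta)|R|}\le\rho^{|\partial R|}e^{-2\kappa|R|}.$$

Delete sites independently with probability $s=\Delta/8$. The remaining component of $v$ equals $R$ with probability at least
$$(1-s)^{|R|}s^{|\partial R|}\ge e^{-\kappa|R|}s^{|\partial R|}.$$
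These numbers sum to at most one. Since $|\partial R|\ge1$, the sum in the lemma is at most $\rho/s\le\Delta^2$. $\square$

Let $\chi$ be the inverse square of the smallest edge factor. Take $Y\subseteq\Lambda$ and $E\subseteq\partial Y$. Under any boundary condition on $\Lambda$,
$$\Pr\bigl[\text{no site of $Y$ is }\mathbf C,\text{ and all outer endpoints of }\partial Y\setminus E\text{ are }\mathbf C\bigr]\le\chi^{|E|}\prod_R\zeta(R),\tag{4}$$
where $R$ ranges over the components of $Y$. To see this, condition on the configuration outside $Y$ and compare with filling $Y$ by $\mathbf C$. Each edge of $E$ changes the numerator and the denominator by a factor of at most $\sqrt\chi$ each.

Fix a center $v$. Let $B_r$ be the box of $\ell^\infty$-radius $r$ about $v$, and call $B_r\setminus B_{r-1}$ *ring* $r$. The next lemma limits how far a boundary condition can push the other phases inward. Cutting along a sparsely occupied ring is in the spirit of Martirosyan's argument for the Ising model in a field [18].

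**Lemma 6.** *Suppose $B_{3\ell}\subseteq\Lambda$. Let $X$ be the union of those components of non-$\mathbf C$ sites in $B_{3\ell}$ that meet ring $3\ell$. Then $\Pr[X\cap B_\ell\ne\emptyset]\le Ce^{-c\ell}$, where $C,c>0$ do not depend on $\ell$, $\Lambda$ or the boundary condition.*

*Proof.* Fix $1\le r\le3\ell$ and a subset $V$ of ring $r$. Suppose $X$ meets this ring exactly in $V$. Then every component of $Y=X\cap B_r$ meets $V$. Apply (4), with $E$ the set of at most $2|V|$ edges from $V$ that leave $B_r$. Summing over $Y$ with Lemma 5 gives
$$\Pr\bigl[X\cap\text{ring }r=V,\ |X\cap B_r|\ge N\bigr]\le\chi^{2|V|}(1+\Delta^2)^{|V|}e^{-\kappa N}\le(2\chi^2)^{|V|}e^{-\kappa N}.\tag{5}$$

Each of these rings has at most $24\ell$ sites. Choose $\alpha>0$ so small that, for all $\ell$,
$$\sum_{j\le\alpha\ell}\binom{24\ell}j(2\chi^2)^j\le e^{\kappa\ell/2}.$$
Taking $r=3\ell$ in (5) shows that
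$$\Pr[|X|\ge\alpha\ell^2]\le(1+2\chi^2)^{24\ell}e^{-\kappa\alpha\ell^2}.$$

If $|X|<\alpha\ell^2$, then some ring $r$ with $2\ell<r\le3\ell$ contains at most $\alpha\ell$ sites of $X$. If $X$ also meets $B_\ell$, then $|X\cap B_r|\ge\ell$. By (5), this case has probability at most $\ell e^{-\kappa\ell/2}$. $\square$

Now take two independent reduced configurations on $\Lambda$, with arbitrary boundary conditions. Call a site *active* unless it is $\mathbf C$ in both.

**Lemma 7.** *If $B_{3\ell}\subseteq\Lambda$, then an active path joins $v$ to ring $\ell$ with probability at most $Ce^{-c\ell}$. Again $C,c>0$ do not depend on $\ell$, $\Lambda$ or the boundary conditions.*

*Proof.* By Lemma 6 we may assume that, in both configurations, no component of non-$\mathbf C$ sites in $B_{3\ell}$ meets both $B_\ell$ and ring $3\ell$. An active path then yields distinct components $R_1,\dots,R_j$, each taken from one of the two configurations, such that:

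- $v\in R_1$;
- consecutive components intersect or are adjacent;
- $\sum_i|R_i|\ge\ell$.

By independence and (4) with $E=\emptyset$, a specified sequence occurs with probability at most $\prod_i\zeta(R_i)$.

Given $R_i$, the next component contains one of at most $5|R_i|\le(10/\kappa)e^{\kappa|R_i|/2}$ sites. Insert the factor $e^{\kappa(\sum_i|R_i|-\ell)/2}\ge1$ and sum over $R_j,\dots,R_1$ in turn, using Lemma 5. The total is at most
$$e^{-\kappa\ell/2}\sum_{j\ge1}(20\Delta^2/\kappa)^j\le e^{-\kappa\ell/2}.\qquad\square$$

*Proof of Theorem 5.* We use van den Berg's exchange argument [3]. Given $U\subseteq\Lambda$, let $H$ be the set of sites reachable from $U$ by paths in $\Lambda$ whose sites after the first are all active.

Suppose no site of $H$ is adjacent to $\Lambda^c$. Then $H$ is surrounded by $\mathbf C$ in both configurations, so exchanging them on $H$ preserves both $H$ and the product weight. The distance between the two marginals on $U$ is therefore at most the probability that $H$ is adjacent to $\Lambda^c$. Applying Lemma 7 at the neighbors of the sites of $U$ gives (3) for the reduced model.

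Now consider the tile system on $\Lambda$. Condition on the reduced states of the sites of $\Lambda$ adjacent to $\Lambda^c$. The remaining reduced states then follow the reduced model. If $\mathrm{dist}(U,\Lambda^c)\ge3$, the law of the tile types on $U$ is determined by the reduced states on $U$ and its east neighbors, so (3) carries over. For other $U$, it holds after increasing $C$. Lemma 1 completes the proof. $\square$

## 6 Slow mixing when most inputs are accepted

**Theorem 6.** *If $\beta\ge\beta_0$ and $D(\beta)\ge\frac12+e^{-\beta}$, then $\beta$ is slow for the tile system of Section 2.*

We assume these hypotheses throughout the section and work in the reduced model on a large torus. As in [11], the bottleneck consists of configurations with a long fault. The new difficulty is that a fault may run through regions of $\mathbf C$, where edges carry no penalty. We remove such a region by filling it with computations.

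We first apply the Edwards–Sokal expansion [8] to the colors. On each edge between two colored sites, write
$$\omega^{\mathbf 1[\text{the colors differ}]}=\omega+(1-\omega)\mathbf 1[\text{the colors agree}],$$
and call the edge *open* when the second term is chosen. All other edges of the torus are *closed*.

After summing over colors, a state $\eta$ records the open edges and assigns $\mathbf C$, $\mathbf 0$ or a label to each site. Its weight has a factor $2$ for each open cluster of labeled sites. Given $\eta$, these clusters receive independent uniform colors.

A closed edge is *costly* unless both endpoints are $\mathbf C$. Every costly edge has factor at most $\omega$. Two edges are *neighbors* if they lie on a common unit square, so each edge has six neighbors. A *fat fault* is a connected component of the closed edges under this relation.

**Lemma 8.** *Let $F$ be a set of edges with a specified subset of size $m$. The probability that $F$ is a fat fault whose costly edges are exactly this subset is at most $\rho^me^{-3\Delta|F|/8}$.*

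*Proof.* Let $R$ be the set of $\mathbf C$ sites incident to $F$, and $R_0$ the set of empty sites incident to $F$. The endpoints of the non-costly edges of $F$ are $\mathbf C$, so there are at most $9^m$ choices of $(R,R_0)$. Fix one.

All four edges at a site of $R\cup R_0$ lie in $F$. The non-costly edges of $F$ are exactly the edges inside $R$, and every edge of $\partial R$ is costly. Hence
$$|\partial R|\le m,\qquad |F|\le2|R|+m.\tag{6}$$

Take a state $\eta$ with these data and a pattern $p$ supported in $R$. Form $\eta'$ by placing $p$ on $R$, placing blank labels on $R_0$, and opening every edge of $F$. For fixed $F$, $R$ and $R_0$, the map $(\eta,p)\mapsto\eta'$ is injective.

The factor of each costly edge changes from at most $\omega$ to at least $(1-\omega)\varepsilon^K$. Labeling $R\cup R_0$ and opening the edges inside $R$ does not reduce the number of clusters. Opening the costly edges then reduces it by at most $m$. Therefore
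$$\frac{\text{weight}(\eta')}{\text{weight}(\eta)}\ge\frac{w(p)}{(1+\theta)^{|R|}}\,(1-\omega)^{|F|}\left(\frac{\varepsilon^K}{2\omega}\right)^m.$$

Sum over $p$ and $\eta$, and apply Lemma 4(b) and (6). The probability of the fixed data is at most
$$e^{|\partial R|-\Delta|R|+2\omega|F|}(2\omega\varepsilon^{-K})^m\le e^{-3\Delta|F|/8}(2e^2\omega\varepsilon^{-K})^m.$$
Since $18e^2<150$, summing over $(R,R_0)$ proves the lemma. $\square$

**Lemma 9.** *For $N\ge1$, a given edge belongs to a fat fault with at least $N$ edges with probability at most $\Delta^2e^{-\kappa N}+e^{-\kappa n^2}$.*

*Proof.* If a unit square contains an open edge and an edge between two $\mathbf C$ sites, its other two edges are costly. So every open neighbor of a fat fault is a neighbor of one of its costly edges. A fat fault with $m$ costly edges thus has at most $6m$ open neighbors. If $m=0$, it consists of all edges of the torus, and Lemma 8 bounds its probability by $e^{-\kappa n^2}$.

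To sum over the other faults, let $s=\Delta/32$. Mark the edges independently as open, costly or neither, with probabilities $s$, $s$ and $1-2s$. Consider a possible fat fault $F$ containing the given edge, together with its $m$ costly edges. It appears as the component of non-open marks with probability at least
$$(1-2s)^{|F|}s^{7m}\ge e^{-\Delta|F|/8}s^{7m}.$$
These numbers sum to at most one. By Lemma 8, the faults with $m\ge1$ and $|F|\ge N$ have total probability at most $(\rho/s^7)e^{-\kappa N}\le\Delta^2e^{-\kappa N}$. $\square$

*Proof of Theorem 6.* View the torus as an $n\times n$ grid, and consider crossings that do not use the wraparound edges. Let $\Omega_{\mathbf A}$ be the set of configurations in which tiles of color $\mathbf A$ cross the grid both horizontally and vertically. Define $\Omega_{\mathbf B}$ in the same way, and let $\Omega_F$ contain all other configurations.

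A horizontal and a vertical crossing share a site, so $\Omega_{\mathbf A}$ and $\Omega_{\mathbf B}$ are disjoint. Attaching a tile cannot destroy a crossing, and detaching one cannot create a crossing. Hence no move of $\mathcal M$ leads from $\Omega_{\mathbf A}$ to $\Omega_{\mathbf B}$.

If there are open crossings in both directions, they meet and have the same color. Otherwise, planar duality gives a dual path of at least $n$ closed edges, and these lie in one fat fault. By Lemma 9,
$$\pi(\Omega_F)\le4n^2e^{-\kappa n}.$$
By symmetry, $1/3\le\pi(\Omega_{\mathbf A})\le1/2$ for large $n$. The stationary flow out of $\Omega_{\mathbf A}$ is at most $\pi(\Omega_F)$, so Theorem 3(a) gives
$$\tau\ge\frac{e^{\kappa n}}{48n^2}.$$

It remains to prove non-uniqueness. Let $s_v$ be $1$ at a site of color $\mathbf A$, $-1$ at a site of color $\mathbf B$, and $0$ elsewhere. Then $\mathrm E\,s_v=0$. For $u\ne v$, the correlation $\mathrm E\,s_us_v$ is the probability that an open path joins $u$ and $v$.

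Fix $u$ and $v$ on a horizontal line near the center of the grid, and let $n\to\infty$. If they are not joined, they are separated by a closed dual circuit or by a closed dual path ending on the boundary of the grid. This circuit or path crosses the segment from $u$ to $v$. If it does so at the $j$th edge from the nearer endpoint, it has at least $j$ edges. Lemma 9 gives
$$\liminf_{n\to\infty}\mathrm E\,s_us_v\ge1-2\sum_{j\ge1}\Delta^2e^{-\kappa j}\ge1-8\Delta.$$

A subsequential limit of the torus distributions is thus a Gibbs measure whose correlations do not decay. A unique Gibbs measure would be tail trivial and have decaying correlations [10, Chapter 7]. So there is more than one. $\square$

## 7 Choosing the machine

*Proof of Theorem 1.* Let $M$ be a large integer. Let $\lambda(T)$ be a nonnegative integer within $1$ of $\ln T$, computed in time polynomial in $T$. Take
$$\mathcal L=\{T\ge M:\ \lfloor\lambda(T)/M\rfloor\in S\}.$$

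The machine uses $O(M)$ states to check that $T\ge M$ and to write $M$ on its tape. It then runs a program that does not depend on $M$. This program takes time polynomial in $T$, because it tests membership in $S$ of an integer at most $1+\ln T$. Hence $d$ can be chosen independently of $M$. Also $q=O(M^3)$, so $\beta_0=O(\ln M)$.

Put $u=e^{M\delta/2}$, and choose $M$ so large that
$$M\delta\ge\beta_0,\qquad M\delta>2,\qquad u\ge\max\{M,12\}.$$
Multiply all bond strengths by $M$. The new system at inverse temperature $\beta$ is the old one at $M\beta$.

Let $\beta\in[k+\delta,k+1-\delta]$, so that $M\beta\ge\beta_0$. Let $T$ be as in (2) with $\varepsilon=e^{-M\beta}$. Each value of $T$ has probability at most $\varepsilon$, and $\mathrm E\,T\le2/\varepsilon$. Therefore
$$\Pr\left[\frac1{u\varepsilon}\le T\le\frac u\varepsilon\right]\ge1-\frac3u\ge\frac34.$$

On this event $T\ge u\ge M$ and $|\lambda(T)/M-\beta|\le\delta/2+1/M<\delta$. So $T\in\mathcal L$ exactly when $k\in S$. It follows that $D(M\beta)\ge3/4$ if $k\in S$, and $D(M\beta)\le1/4$ otherwise. Theorems 5 and 6 complete the proof. $\square$

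For Theorem 2 we use a lacunary series whose oscillation goes back to Hardy [12].

*Proof of Theorem 2.* Let $\mathcal L$ be the set of $T\ge2$ for which $\lfloor\log_2T\rfloor$ is odd. Define
$$G(u)=\sum_{j\in\mathbb Z,\ j\text{ odd}}\bigl(\exp(-2^je^u)-\exp(-2^{j+1}e^u)\bigr).$$
This function is analytic for $|\operatorname{Im}u|<\pi/2$ and has period $\ln4$. Telescoping gives $G(u)+G(u+\ln2)=1$.

The function is not constant. Its Fourier coefficient at frequency $y=\pi/\ln2$ is a nonzero multiple of
$$\int_0^\infty(e^{-t}-e^{-2t})t^{iy-1}\,dt.$$
This integral equals $1-2^{-iy}=2$ times the value of Euler's gamma function at $iy$, which is nonzero. Hence $I=\{\beta:G(-\beta)>1/2\}$ fills half of each period.

Let $t=\ln(1+\varepsilon)$. Then $\Pr[T\ge2^j]=(1+\varepsilon)e^{-2^jt}$ for $j\ge0$. The terms of $G(\ln t)$ with $j<0$ sum to $O(t)$, and $\ln t=-\beta+O(\varepsilon)$. Therefore
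$$D(\beta)=G(-\beta)+O(e^{-\beta}).$$

Theorems 5 and 6 give the stated behavior unless $\beta<\beta_0$ or $|G(-\beta)-\frac12|\le Ce^{-\beta}$, for a constant $C$. Let $r$ be the largest order of a real zero of $G-\frac12$. The exceptional set meets $[j,j+1]$ in measure $O(e^{-j/r})$, so its total measure is finite. $\square$

## 8 Conclusions

The pair of theorems in [11] cannot be extended to a threshold theorem for general tile sets. Slow mixing at one temperature does not imply slow mixing at lower ones, and the behavior need not settle as the temperature tends to zero. Thus cooling a fixed set of tiles can restore rapid convergence infinitely many times.

Our construction relies on the four sides of a tile being marked separately. It does not apply to the narrower class of [11, Section 2.2], where one symmetric matrix governs all edges, and we do not know whether infinite alternation occurs there. We have not analyzed the transition points themselves, or tried to reduce the number of tile types. It would be interesting to know how few types suffice.
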